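# Beyond the Generalized Circle Criterion: A Rectifier Stabilizes Plant Families That No LTI Controller Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized circle criterion of Krebbekx, Tóth and Das bounds the $L_2$-gain of a Lur'e system by deforming it into a stable linear loop. We show that this can miss almost all of a family of stable loops, even after arbitrary linear time invariant (LTI) compensation. For any static nonlinearity made of two different slopes meeting at the origin, such as the ReLU, we construct arbitrarily large families of fifth-order SISO plants with the following property. The nonlinearity stabilizes every member with finite non-incremental $L_2$-gain, but no LTI controller of any order stabilizes three. The number three is optimal. We also construct single plants of order $n$, for infinitely many $n$, that the nonlinearity stabilizes and whose LTI stabilizers all have order above $n/40$. This is optimal up to the constant.

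## I. Introduction

The Scaled Relative Graph (SRG) carries the graphical reasoning of the Nyquist diagram over to nonlinear feedback systems [1]. Krebbekx, Tóth and Das [2] added the Nyquist count to the SRG of an LTI plant, and obtained a generalized circle criterion that admits unstable plants and gives gain bounds. The criterion has since been extended to loops with an LTI controller [3] and related to the hard SRG [4]. Its proof starts from a constant gain that stabilizes the loop. Hence it only applies to stabilization problems that have an LTI solution.

Nonlinear or time-varying controllers are known to solve robust stabilization problems that their linear time invariant counterparts cannot. Examples use nonlinear state feedback [5], [6], periodic compensation [7], and nonlinear dynamic state feedback [8]. These controllers are designed for the problem, and have several measurements, a clock, or memory. A Lur'e nonlinearity is a fixed function of one scalar. For such functions, two Hurwitz slopes can produce an unstable loop [9], the O'Shea–Zames–Falb test can miss stable loops [10], and ReLU feedback can have lower cost than linear feedback under an input constraint [11]. None of these three results gives a stabilization problem that is solved by a scalar static nonlinearity and by no LTI controller.

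We construct such a problem and determine how large the separation can be. A rectifier stabilizes a whole interval of fifth-order plants, while each LTI controller stabilizes a subset covered by two arbitrarily short intervals. The reason is that the effective gain of a rectifier at one frequency depends on the response of the plant at other frequencies. The rectifier can therefore supply a different gain to each plant. We exclude LTI controllers by the theorems of Montel and Picard, following the value-distribution approach to simultaneous stabilization of Blondel, Gevers, Mortini and Rupp [12].

Section II fixes the setting, and Section III shows that pairs of plants give no separation. Section IV develops an averaging lemma, from which Section V derives the two main theorems. Section VI revisits the nonlinearity in the example of [2], and Section VII concludes.

## II. Preliminaries

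### A. Notation and Conventions

We write $j$ for the imaginary unit, $|\cdot|$ for the Euclidean norm, and $\mathbb C_+$ for the open right half-plane. The stable proper real rational functions form the ring $RH_\infty$. For a rational function $F$, conjugating its coefficients gives $\bar F$.

A *plant* is a strictly proper transfer function $G=b/a$, with $a,b$ coprime real polynomials. A *rectifier* is a function
$$\phi(y)=\alpha y+\beta|y|,\qquad \alpha,\beta\in\mathbb R,\quad\beta\ne0. \tag{1}$$
The ReLU has $\alpha=\beta=1/2$.

### B. Systems and Stability

Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz with $\phi(0)=0$. The Lur'e system
$$y=Gu,\qquad u=r-\phi(y),$$
started at rest, defines a causal operator $T:r\mapsto y$. We say that $\phi$ *stabilizes* $G$ if
$$\gamma(T):=\sup_{0\neq r\in L_2}\|Tr\|_2/\|r\|_2<\infty .$$

An *LTI controller* is a ratio $K=p/q$ of functions holomorphic on $\mathbb C_+$. It may be unstable, improper or irrational. If $p,q$ are coprime real polynomials, its *order* is the larger of their degrees. Our lower bounds use only the following necessary condition for $K$ to stabilize $G$:
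$$aq+bp\ \text{ has no zeros in }\mathbb C_+ . \tag{2}$$
When we assert that an LTI stabilizer exists, it is proper, rational and internally stabilizing.

### C. The Generalized Circle Criterion

The extended SRG $\operatorname{SRG}'(G)$ of [2] is the hyperbolic convex hull of the Nyquist diagram, together with all points whose Nyquist count is positive. The count is the number of clockwise encirclements plus the number of poles of $G$ in $\mathbb C_+$.

Suppose that the scaled graph $\operatorname{SG}_0(\phi)$ of an operator $\phi$ is star-shaped about a real point $\kappa$, and that a chord condition holds. The criterion of [2] then reads
$$\operatorname{dist}\big(\operatorname{SRG}'(G)^{-1},-\operatorname{SG}_0(\phi)\big)\ge r_m>0\ \Longrightarrow\ \gamma(T)\le 1/r_m . \tag{3}$$

We need one fact from its proof: the hypothesis implies that the constant gain $\kappa$ stabilizes $G$. Note that $\kappa$ depends only on $\phi$. Consequently, if (3) applies to several compensated plants $G_iK$, with the same $\phi$ and without unstable cancellations, then $\kappa K$ stabilizes every $G_i$.

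## III. When a Linear Controller Suffices

Part (a) below is the familiar linearization principle. Part (b) combines it with the classical reduction of the two-plant problem to strong stabilization [13], [14].

**Proposition 1.** *Let $\phi$ be Lipschitz with $\phi(0)=0$.*

*(a) If $\phi'(0)$ exists, this gain stabilizes every plant that $\phi$ stabilizes.*

*(b) If $\phi$ has a one-sided derivative at $0$, any two plants stabilized by $\phi$ have a common LTI stabilizer.*

*Proof.* Replacing $\phi(y)$ by $-\phi(-y)$ if needed, let $k$ be the right derivative at $0$. Suppose that $\phi$ stabilizes $G$, and take a minimal realization. We claim that the linear loop with gain $k$ has no free motion whose output $y_*$ has infinite energy. In case (b) we claim this only for $y_*>0$.

Choose a plant input $u_0$ on $[0,1]$, with output $y_0$, that steers the origin to the initial state of such a motion. For $\rho>0$, apply $r=\rho u_0+\phi(\rho y_0)$ on $[0,1]$ and $r=0$ afterwards. Then $\|r\|_2\le M\rho$, with $M$ independent of $\rho$.

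The functions $\phi(\rho\,\cdot)/\rho$ share a Lipschitz constant, and $\phi(\rho y_*)/\rho\to ky_*$ as $\rho\downarrow0$. By Gronwall's inequality, $y(1+t)/\rho\to y_*(t)$ uniformly on bounded intervals. Thus $\|y_*\|_2\le\gamma(T)M$, which proves the claim. Part (a) follows by observability.

In case (b), the claim excludes $y_*=e^{\lambda t}$ with $\lambda\ge0$. So $G_i/(1+kG_i)$, $i=1,2$, has no poles on $[0,\infty]$. Write it as a coprime fraction $N_i/M_i$ over $RH_\infty$, with $M_i>0$ on $[0,\infty]$. Choose $X,Y\in RH_\infty$ with $XN_1+YM_1=1$. The functions
$$S=XN_2+YM_2,\qquad \Delta=M_1N_2-N_1M_2$$
are coprime, and $S=M_2/M_1>0$ at every zero of $\Delta$ on $[0,\infty]$.

By the parity interlacing theorem [13], these two properties give an $R\in RH_\infty$ such that $S+R\Delta$ is invertible in $RH_\infty$. The controller $k+(X+RM_1)/(Y-RN_1)$ then stabilizes both plants. It is proper because $N_1(\infty)=0$. ∎

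## IV. Averaging with a Rectifier

### A. A Normalization

It suffices to treat $\phi(y)=|y|$. Given a plant $G$ and a rectifier (1), put $\hat G=G/(\beta-\alpha G)$, a plant of the same order. Then
$$\hat G^{-1}+\phi=\beta\,(G^{-1}+|\cdot|).$$
Hence $\phi$ stabilizes $\hat G$ if and only if $|\cdot|$ stabilizes $G$. Likewise, $K$ stabilizes $\hat G$ if and only if $(K-\alpha)/\beta$ stabilizes $G$, and these controllers have the same order.

### B. Weakly Coupled Oscillators

Both constructions have the form
$$\begin{aligned}\dot x&=A_0x+B_0u, & y&=\mu C_0x+\psi(z),\\ \dot z&=j\Omega z+c\,(Ez+Bu), & u&=r-|y|.\end{aligned}\tag{4}$$
Here $x$ is real, $z\in\mathbb C^m$, $\psi(z)=\operatorname{Re}(Cz)$, and $\Omega$ is real and diagonal. The matrix $A_0$ is Hurwitz, and we write $G_0(s)=C_0(sI-A_0)^{-1}B_0$.

Choose an inner product in which $A_0$ is strictly dissipative. Since $|\cdot|$ is 1-Lipschitz, there is a $\mu_0>0$ such that for $|\mu|\le\mu_0$ the $x$-equation contracts exponentially, whatever the forcing $\psi$. We always assume $|\mu|\le\mu_0$.

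For $c=0$ and $r=0$ we have $z(t)=e^{j\Omega t}z$. By contraction, exactly one solution $x(t)$ is bounded on $\mathbb R$, and it attracts all others exponentially. Let $U(z)$ and $V(z)$ be the values of $u$ and $C_0x$ on this solution at $t=0$. These functions are positively homogeneous and Lipschitz, uniformly in $\mu$, and satisfy
$$U=-|\psi+\mu V|,\qquad V(z)=\int_0^\infty C_0e^{A_0t}B_0\,U(e^{-j\Omega t}z)\,dt. \tag{5}$$

The next lemma is a global form of Krylov–Bogoliubov averaging [15].

**Lemma 1.** *Let $P\succ0$ commute with $\Omega$, and put*
$$h(z)=2\operatorname{Re}\,z^*P\big(Ez+BU(z)\big).$$
*Suppose that there are $\beta_0,\tau_0>0$ with*
$$\int_0^\tau h(e^{j\Omega t}z)\,dt\le-\beta_0\tau|z|^2\quad\text{for all }z\text{ and all }\tau\ge\tau_0. \tag{6}$$
*Then (4) has finite $L_2$-gain for every sufficiently small $c>0$. The threshold for $c$, and the gain bound at a given $c$, are uniform over bounded sets of pairs $(\mu,E)$ that satisfy (6) with the same $P,\beta_0,\tau_0$.*

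*Proof.* First let $c=0$ and $r=0$, with initial state $\xi_0=(x_0,z_0)$. Exponential attraction gives a constant $M>0$, independent of $\tau$, such that for all large $\tau$,
$$\int_0^\tau2\operatorname{Re}\,z^*P(Ez+Bu)\,dt\le-\beta_0\tau|z_0|^2+M|\xi_0|^2,$$
$$|x(\tau)|^2\le\tfrac12|x_0|^2+M|z_0|^2 .$$
Fix such a $\tau$ with $\beta_0\tau\ge2M+4M^2$.

For $c>0$, Gronwall's inequality shows that the solution on $[0,\tau]$ changes by $O(c)|\xi_0|$. Moreover, $\frac{d}{dt}z^*Pz=2c\operatorname{Re}z^*P(Ez+Bu)$. Therefore $\mathcal V=z^*Pz+4Mc|x|^2$ satisfies
$$\mathcal V(\tau)-\mathcal V(0)\le\big(-cM+O(c^2)\big)|\xi_0|^2 .$$
For small $c$, the norm $\sqrt{\mathcal V}$ thus shrinks by a factor $\lambda<1$ over each window of length $\tau$.

Now admit an input $r$, with $L_2$-norm $r_l$ on the $l$th window. Let $v_l$ be the value of $\sqrt{\mathcal V}$ at the start of that window. Gronwall's inequality gives $v_{l+1}\le\lambda v_l+M'r_l$, and $|y|\le M'(v_l+r_l)$ on the window. Young's convolution inequality then gives a finite gain. All constants depend only on the fixed data and a bound on $E$. ∎

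## V. Beyond Linear Controllers

### A. Main Result

**Theorem 1.** *Let $\phi$ be a rectifier and $\varepsilon>0$. There are plants $G_\theta$, $\theta\in[1,2]$, of order five and with coefficients polynomial in $\theta$, such that:*

1. *$\phi$ stabilizes every $G_\theta$, with a common bound on $\gamma(T)$;*
2. *no LTI controller stabilizes three of the plants whose parameters are pairwise at least $\varepsilon$ apart;*
3. *no real constant gain stabilizes any of the plants.*

*Proof.* We take $\phi=|\cdot|$.

*Step 1: The effective gain.* Let $(x_\mu,u_\mu)$ be the periodic solution of
$$\dot x=-x+u,\qquad u=-|\cos t+\mu x|,$$
and define
$$N(\mu)=-\frac1\pi\int_0^{2\pi}u_\mu(t)e^{-jt}\,dt .$$
As $\mu\to0$, $x_\mu$ tends uniformly to $-v$, where $v$ is the $\pi$-periodic solution of $\dot v=-v+|\cos t|$. Explicitly,
$$v(t)=\frac{\cos t+\sin t}{2}+\frac{e^{-t}}{2\sinh(\pi/2)},\qquad |t|\le\frac\pi2 .$$

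The quotient $(u_\mu+|\cos t|)/\mu$ is bounded and tends almost everywhere to $\operatorname{sgn}(\cos t)\,v(t)$. Since $|\cos t|$ has no first harmonic, $N(\mu)=\nu\mu+o(\mu)$, where
$$\nu=-\frac2\pi\int_{-\pi/2}^{\pi/2}v(t)e^{-jt}dt=-\frac{1-j}{2}-\frac{1+j}{\pi}\coth\frac\pi2\approx-0.847+0.153j. \tag{7}$$

*Step 2: The plants.* For parameters $\Lambda,\delta,c>0$, to be chosen in this order, set
$$H(\zeta)=\Lambda\frac{\zeta-1}{(\zeta+1)^2},\qquad F_\theta=\frac{H}{1-\theta\nu H},$$
$$G_\theta(s)=\frac{\delta\theta}{s+1}+\frac1\delta\left[F_\theta\Big(\frac{s-j}{c}\Big)+\bar F_\theta\Big(\frac{s+j}{c}\Big)\right]. \tag{8}$$
This is a real, strictly proper transfer function. The function $F_\theta$ has degree two. So for small $c$, $G_\theta$ has two poles near $j$, two near $-j$, and one at $-1$, and its order is five.

Let $(A,B_1,C)$ be a real minimal realization of $H$. The Lur'e system is then (4), with
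$$G_0=\frac1{s+1},\quad \mu=\delta\theta,\quad\Omega=I,\quad E=A+\theta\nu B_1C,\quad B=\frac2\delta B_1 .$$

*Step 3: The rectifier stabilizes them.* Homogeneity and a time shift give
$$\frac1{2\pi}\int_0^{2\pi}U(e^{jt}z)e^{-jt}dt=-\tfrac12N(\mu)\,Cz .$$
Choose $P\succ0$ with $A^\top P+PA=-4I$. The mean of $h(e^{jt}z)$ over a period is
$$-4|z|^2+2\operatorname{Re}\Big[\Big(\theta\nu-\frac{N(\delta\theta)}{\delta}\Big)z^*PB_1Cz\Big].$$
By Step 1, for small $\delta$ this is at most $-2|z|^2$ for all $\theta\in[1,2]$. By periodicity, (6) holds with $\beta_0=1$ and a common $\tau_0$. Lemma 1 proves item 1 for every $\Lambda$, provided that $\delta$, and then $c$, are small enough.

*Step 4: The plants near a point of $\mathbb C_+$.* Substitute $s=j+c(1+4w/\Lambda)$. This maps the disk $|w|<\Lambda/4$ into $\mathbb C_+$, and on that disk
$$H=\frac{w}{(1+2w/\Lambda)^2},\qquad \delta G_\theta=\frac{H}{1-\theta\nu H}+e_\theta ,$$
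where $e_\theta=\delta^2\theta/(s+1)+\bar F_\theta((s+j)/c)$. When choosing $\delta$ and $c$, we also require that every $e_\theta$ be holomorphic on the disk with $|e_\theta|\le1/\Lambda$.

Then $\delta G_\theta=b_\theta/a_\theta$, where
$$a_\theta=1-\theta\nu H,\qquad b_\theta=H+e_\theta a_\theta$$
are holomorphic and have no common zeros. As $\Lambda\to\infty$,
$$a_\theta\to1-\theta\nu w,\qquad b_\theta\to w, \tag{9}$$
uniformly in $\theta$ and locally uniformly in $w\in\mathbb C$. If $K=\delta p/q$ stabilizes $G_\theta$, then by (2) the function $a_\theta q+b_\theta p$ has no zeros on the disk.

*Step 5: No LTI controller stabilizes three.* Suppose that item 2 fails along a sequence $\Lambda\to\infty$. We suppress the sequence index and pass to subsequences freely. The three parameters converge to distinct limits $\theta_1,\theta_2,\theta_3$. Label the corresponding functions by $i=1,2,3$, and put
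$$\chi_i=a_iq+b_ip,\qquad \Delta_{il}=a_ib_l-a_lb_i .$$
The $\chi_i$ have no zeros, and (9) gives $\Delta_{il}\to(\theta_l-\theta_i)\nu w^2$. Direct expansion shows that
$$\Delta_{23}\chi_1+\Delta_{31}\chi_2+\Delta_{12}\chi_3=0 .$$
Hence, on each compact subset of $\mathbb C\setminus\{0\}$, the function
$$f=-\frac{\Delta_{23}\chi_1}{\Delta_{12}\chi_3}$$
is eventually holomorphic and omits $0$ and $1$. Exchanging the indices $1$ and $3$ replaces $f$ by $1/f$, so we may assume $|f(1)|\le1$.

By Montel's theorem, a subsequence of $f$ converges locally uniformly to a holomorphic function on $\mathbb C\setminus\{0\}$. By Hurwitz's theorem, the limit is constant or omits $0$ and $1$. In the latter case it is also constant, by Picard's theorem applied to its composition with the exponential.

It follows that $\chi_1/\chi_3$ tends to a constant $\lambda$, uniformly on $|w|=1$. On this circle,
$$\frac p{\chi_3}=\frac{a_1-a_3\chi_1/\chi_3}{\Delta_{13}}\ \longrightarrow\ \frac{(1-\lambda)-(\theta_1-\lambda\theta_3)\nu w}{(\theta_3-\theta_1)\nu w^2}.$$
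The left side is holomorphic on the closed unit disk. The coefficients of $w^{-2}$ and $w^{-1}$ in the limit must therefore vanish. This gives $\lambda=1$ and $\theta_1=\theta_3$, a contradiction. So item 2 holds for all large $\Lambda$.

*Step 6: Constant gains.* Suppose that item 3 fails along a sequence $\Lambda\to\infty$. Normalize the real constants $(p,q)$ to unit length, and pass to limits of $p,q,\theta$. By (9), zero-free functions converge to $q+(p-q\theta\nu)w$. Since $\nu\notin\mathbb R$, this polynomial has degree one and so has a zero. This contradicts Hurwitz's theorem. ∎

**Corollary 1.** *For every rectifier $\phi$ and every $m\ge3$, there are $m$ plants of order five, all stabilized by $\phi$, such that every two have a common LTI stabilizer and no three have one.*

*Proof.* Take $\varepsilon=1/(m-1)$ and equally spaced parameters in Theorem 1, and apply Proposition 1(b). ∎

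**Remark 1.** By item 2, the parameters stabilized by one LTI controller are covered by two intervals of length $\varepsilon$. By Section II-C, the same holds for the parameters certified by (3), for any fixed compensator and any fixed admissible operator. Thus the criterion reaches at most a fraction $2\varepsilon$ of a family that the rectifier stabilizes completely. Tighter SRG bounds or dynamic multipliers cannot change this, as long as the proof starts from a common LTI stabilizer.

### B. The Order of Linear Stabilizers

A single plant of order $n$ always has an LTI stabilizer of order at most $n-1$, by pole placement. A fixed fraction of these states can be necessary even when a rectifier suffices.

**Theorem 2.** *For every rectifier $\phi$ and every integer $d\ge0$, there is a plant of order $40d+20$ that is stabilized by $\phi$ and by no LTI controller of order at most $d$.*

*Proof.* Take $\phi=|\cdot|$ and $m=4d+2$. We use $m$ oscillators that alternately need phase lead and phase lag.

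*Step 1: The plant.* Let $o=(1,2,4,5,\dots)$ list the first $m$ positive integers not divisible by $3$, and put $\sigma_i=(-1)^{i-1}$. Then $o_i\equiv\sigma_i\pmod3$ and $o_m<3m/2$. For $k\in\mathbb Z$, let $f_k=0,-1,1$ when $k\equiv0,1,2\pmod3$, respectively. Define
$$G_0(s)=\sum_{k=1}^{6m}f_k\frac{2\varepsilon_0 k}{s^2+2\varepsilon_0 s+k^2},$$
$$G(s)=\mu G_0(s)+\sum_{i=1}^m\frac{c\,\sigma_i\omega_i}{(s-c\eta)^2+\omega_i^2},\qquad\eta=\frac\mu{100}. \tag{10}$$
We choose, in this order, a small $\varepsilon_0>0$, a rationally independent vector $\omega$ close to $o$, a small $\mu>0$, and a small $c>0$.

The order of $G$ is $8m+2m=40d+20$. The loop is (4), with $\Omega=\operatorname{diag}\omega$, $E=\eta I$, $B=-j\sigma$ and $C=(1,\dots,1)$. As $\varepsilon_0\to0$,
$$-\operatorname{Im}G_0(jk)\to f_k\,\mathbf 1_{|k|\le6m}\quad\text{uniformly in }k\in\mathbb Z. \tag{11}$$
Since $f_{o_i}=-\sigma_i$, we can ensure that
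$$\sigma_i\operatorname{Im}G_0(j\omega_i)>0\quad\text{for all }i. \tag{12}$$

*Step 2: A harmonic inequality.* Write $z_i=\rho_ie^{j\vartheta_i}$ with $|\rho|=1$, and let $\langle\cdot\rangle$ denote the mean over the torus of phases $\vartheta$. Let $W_\ell$, $\ell\in\mathbb Z^m$, be the Fourier coefficients of $|\psi|=|\sum_i\rho_i\cos\vartheta_i|$. We claim that, uniformly in $\rho$,
$$\mathcal D:=-\sum_\ell(\ell\cdot\sigma)\operatorname{Im}G_0(j\,\ell\cdot\omega)\,|W_\ell|^2\ge0.02. \tag{13}$$

For $v\in\mathbb R^m$, Parseval's identity for the derivative of $|\psi|$ in direction $v$ gives
$$\sum_\ell(\ell\cdot v)^2|W_\ell|^2\le\tfrac12\max_iv_i^2. \tag{14}$$
Along the line $\vartheta+t\sigma$, the function $\psi$ is a sinusoid in $t$ of frequency one. Its squared amplitude is $|\sum_i\rho_ie^{j\sigma_i\vartheta_i}|^2$, which has mean $1$. The Fourier series of $|\cos t|$ therefore gives
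$$\sum_{\ell\cdot\sigma=k}|W_\ell|^2=\frac{4}{\pi^2(k^2-1)^2}\ \text{ for even }k,$$
and zero for odd $k$. Since $\ell\cdot o\equiv\ell\cdot\sigma\pmod3$,
$$\sum_\ell(\ell\cdot\sigma)f_{\ell\cdot o}|W_\ell|^2=\frac8{\pi^2}\Big(\frac2{3^2}-\frac4{15^2}+\frac8{63^2}-\frac{10}{99^2}+\cdots\Big)>0.16 .$$

By (14) and Cauchy–Schwarz, the terms with $|\ell\cdot o|>6m$ contribute at most
$$\frac1{6m}\sum_\ell|\ell\cdot\sigma|\,|\ell\cdot o|\,|W_\ell|^2\le\frac{o_m}{12m}<\frac18 .$$
So (11) gives $\mathcal D\ge0.03$ for $\omega=o$ and small $\varepsilon_0$. The function $G_0$ is Lipschitz on the imaginary axis. By (14), moving $\omega$ changes $\mathcal D$ by $O(|\omega-o|)$, uniformly in $\rho$. This proves (13).

*Step 3: The rectifier stabilizes $G$.* Take $P=I$ and $\partial=\sum_i\sigma_i\,\partial/\partial\vartheta_i$. On the unit sphere, $h=2\eta+2U\partial\psi$.

With $Y=\psi+\mu V$, (5) gives $U\partial Y=-\partial(Y|Y|/2)$, so $\langle U\partial Y\rangle=0$. This is a Manley–Rowe relation [16]. Equation (5) also gives $V_\ell=G_0(j\,\ell\cdot\omega)U_\ell$. Hence
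$$\langle U\partial\psi\rangle=-\mu\langle U\partial V\rangle=\mu\sum_\ell(\ell\cdot\sigma)\operatorname{Im}G_0(j\,\ell\cdot\omega)|U_\ell|^2 .$$
In the $L_2$-norm of the torus,
$$\sum_\ell|\ell\cdot\sigma|\,\big||U_\ell|^2-|W_\ell|^2\big|\le\big\|U+|\psi|\big\|\,\big(\|\partial U\|+\|\partial|\psi|\|\big)=O(\mu).$$
For small $\mu$, (13) now gives $\langle h\rangle=2\eta-2\mu\mathcal D+O(\mu^2)\le-\mu/100$.

As $\rho$ varies, the functions $\vartheta\mapsto h$ form a compact set of continuous functions. By Weyl's equidistribution theorem, their time averages converge to $\langle h\rangle$ uniformly in $\rho$ and in the initial phase. Thus (6) holds, and Lemma 1 applies.

*Step 4: Controllers of order at most $d$ fail.* By (12), there are $R,\alpha_0>0$ with the following properties. The disks $\mathcal B_i=\{|s-j\omega_i|\le R\}$ are disjoint and lie in the open upper half-plane. On $\mathcal B_i$, the function $\sigma_iG_0$ is holomorphic and nonzero, with argument in $[2\alpha_0,\pi-2\alpha_0]$.

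Fix $0<\varrho\le R/2$ with $4d\varrho/R<\alpha_0$, and let
$$\mathcal H_i=\{|s-j\omega_i|\le\varrho,\ \operatorname{Re}s\ge0\}.$$
For small $c$, the following hold for all $i$:

- $G$ has exactly one pole in $\mathcal H_i$, namely $c\eta+j\omega_i$.
- On the arc of $\mathcal H_i$, $\arg(\sigma_iG)\in(\alpha_0,\pi-\alpha_0)$, because the oscillator terms in (10) are $O(c)$ there.
- On the diameter, $\sigma_i\operatorname{Im}G>0$, because the $i$th oscillator term has this sign and the others are $O(c)$.

Let $K=p/q$ have order at most $d$. Since $G$ is unstable, we may assume $K\ne0$. The polynomial $pq$ has at most $d$ zeros in the open upper half-plane. The odd polynomial $\operatorname{Im}[q(jt)p(-jt)]$ changes sign at most $d$ times for $t>0$.

Group the oscillators into $2d+1$ consecutive pairs. For some pair, neither disk contains a zero of $pq$, and no sign change occurs on the frequency interval spanned by the two disks. For one index $i$ of this pair, $\sigma_i\operatorname{Im}K^{-1}\ge0$ on the diameter of $\mathcal H_i$.

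On $\mathcal H_i$ we have $|K'/K|\le4d/R$, and hence $\arg(\sigma_iK^{-1})\in(-\alpha_0,\pi+\alpha_0)$. We claim that $\sigma_i(G+K^{-1})$ avoids the ray $-j[0,\infty)$ on the boundary of $\mathcal H_i$. On the diameter its imaginary part is positive. On the arc, meeting the ray would force $\arg(\sigma_iK^{-1})\in(\pi+\alpha_0,2\pi-\alpha_0)$, which is impossible.

The winding number of $G+K^{-1}$ along the boundary is therefore zero. It has one pole inside, so it also has a zero there. This violates (2). ∎

## VI. Example: Moving the Kink

The nonlinearity $\phi_1$ in the example of [2] has slope $1$ on $[-1,1]$ and slope $2$ elsewhere. Compare it with
$$\phi_2(y)=\max(y,2y)=\tfrac32y+\tfrac12|y|,$$
which has the same slopes but its kink at the origin. By [1], the SRG of each is the disk with diameter $[1,2]$.

Take the plants (8) for $\varepsilon=0.01$, and set
$$\hat G_\theta=\frac{2G_\theta}{1-3G_\theta},\qquad\theta=1,\ 1.01,\ \dots,\ 2 .$$
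The function $\phi_2$ stabilizes all 101 of these plants. The best LTI controller stabilizes exactly two. The function $\phi_1$ stabilizes none, by Proposition 1(a) and item 3 of Theorem 1. A criterion that certifies the loops with $\phi_2$ must therefore use more about the nonlinearity than its SRG.

## VII. Conclusion and Outlook

The generalized circle criterion can only certify problems that have an LTI solution. For static Lipschitz nonlinearities that are differentiable at the origin, such a solution always exists. For rectifiers it exists for every pair of plants, but it can fail for every triple in an arbitrarily large family of fifth-order plants. For a single plant, its order may have to grow linearly with the plant order.

These results concern the non-incremental gain. The plants are given by formulas, but we have not computed numerical thresholds for their parameters. Two questions remain open here: the best constant in Theorem 2, and whether Proposition 1(b) holds for Lipschitz nonlinearities with no one-sided derivative at the origin.
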